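# When Is the Learning Capacity Formula of Linear Subspace Analysis a Guarantee?

Claude

*Autonomous unpublished manuscript*

**Abstract**: *Chen and Suter gave a first-order formula for the error with which the singular value decomposition (SVD) learns an r-dimensional subspace from n noisy images of m pixels. We ask when their formula is an upper bound at every noise level, for every learning set and every test image. The noise is real i.i.d. Gaussian and r is known. The formula is such a bound for every rank when m ≥ 50n, and it is not when m ≤ n. For fixed rank, the surplus m − n at which the answer changes is* $n^{2/3+o(1)}$*. For arbitrary rank, a surplus of* $Cm^{5/6}r^{1/6}$ *suffices. When m ≥ 50n we also determine the error, direction by direction, with no condition on the singular values. It follows that, for a given total energy, a water-filling learning set is optimal within a factor* $1+8\sqrt{n/m}$*, while the first-order optimal design can lose a factor of order* $r^{1/3}$*, and no more. The main tool is an exact identity, obtained by integrating by parts along rotations, in which no spectral gap appears.*

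**Index terms**: *Singular value decomposition, Linear subspaces, Face recognition, Matrix perturbation, Random matrices, Learning set design.*

## 1. Introduction

### 1.1. Learning a subspace from noisy images

In recognition by linear subspace analysis (LSA), the clean images of one object lie in an $r$-dimensional subspace $S$ of $R^m$. The $n$ clean learning images are the columns of

$$\mathbf A=\sum_{i=1}^r\lambda_i\mathbf u_i\mathbf v_i^T\in R^{m,n},\qquad 1\le r\le n,\quad r<m,$$

where the $\mathbf u_i$ are an orthonormal basis of $S$, the $\mathbf v_i$ are orthonormal, and $\lambda_i\ge0$. We observe $\mathbf B=\mathbf A+\sigma\mathbf N$, where $\mathbf N$ has independent real standard Gaussian entries. The learned subspace is spanned by the first $r$ left singular vectors of $\mathbf B$. Let $\mathbf Q$ be the projection onto its orthogonal complement.

Suppose a test image $\sum_i f_i\mathbf u_i$ is observed in independent white noise of level $\sigma_t$. Its expected squared distance from the learned subspace is exactly

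$$(m-r)\sigma_t^2+\sum_{i=1}^r f_i^2\,\ell_i,\qquad \ell_i=E\|\mathbf Q\mathbf u_i\|^2 \tag{1}$$

(see A.1.1). The *learning capacity* formula of (Chen and Suter 2005, formula (6)) is the small-noise approximation

$$\ell_i\approx\frac{(m-r)\sigma^2}{\lambda_i^2}. \tag{2}$$

From it they concluded that basis images with large singular values are learned cleanly and the others less so. They also concluded that the best learning set has $\lambda_i^2$ proportional to $|f_i|$.

The derivation of (2) requires the noise to be small against every $\lambda_i$. A designer cannot check this, because the weakest basis images may well be buried in the noise. This suggests three questions.

*Can the true error exceed (2), or is the formula a guarantee? Can a badly learned basis image spoil a well learned one? Which learning set is best when the noise is not small?*

### 1.2. Earlier work

The classical bound on the learned subspace is that of (Wedin 1972). Under Gaussian noise it was improved in (O'Rourke *et al.* 2018; Wang 2024), subject to lower bounds on singular values or gaps. With $\sigma=1$ and $\lambda_r$ the smallest singular value, (Cai and Zhang 2018, Theorem 3) proved the rate-optimal bound

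$$\sum_i\ell_i\le Crm(\lambda_r^2+n)/\lambda_r^4,$$

with an unspecified constant.

For fixed rank and proportionally growing dimensions, $\ell_i$ is asymptotic to the smaller of $1$ and

$$\frac{m-r}{\lambda_i^2}\left(1-\frac{m-n}{\lambda_i^2+m-r}\right) \tag{3}$$

(Benaych-Georges and Nadakuditi 2012). Fluctuations above the detection threshold are treated in (Bao *et al.* 2021). The closest result in expectation is (Xia 2021, Remark 3). It approximates $\sum_i\ell_i$ by the sum of the terms (3), with an error of undetermined sign, when $\lambda_r\ge C\sqrt{\max(m,n)}$. More recently, (Vianna 2026) studied the rescaled loss $\lambda^2\sin^2$ in rank one over all signal strengths, and (Li *et al.* 2026) studied the small-noise series for null-space estimation and its radius of convergence.

As far as we know, none of this work decides whether (2) is an upper bound for a given matrix size. Expression (3) suggests the answer "exactly when $m\ge n$". We show that this answer is wrong for real noise.

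### 1.3. Paper outline

Section 2 states the results. Section 3 discusses the design of the learning set, and section 4 returns to the earlier work. All proofs are in the appendices. No result relies on simulation.

## 2. Major results

We call (2) a **guarantee** for the sizes $(m,n,r)$ if

$$\ell_i\le\frac{(m-r)\sigma^2}{\lambda_i^2}\quad\text{for every }\mathbf A\text{ of rank }r,\text{ every }\sigma>0\text{ and every }i .$$

By (1), this means that the first-order formula never understates the expected error of any test image.

**Result 1** (*Learning capacity at every noise level*): Suppose $m\ge50n$. For every $r\le n$, every $\mathbf A$, every $\sigma>0$ and every $i$,

$$\frac{(m-r)\sigma^2}{\lambda_i^2+(m+n)\sigma^2}\;\le\;\ell_i\;\le\;\frac{(m-r)\sigma^2}{\lambda_i^2}\cdot\frac{\lambda_i^2+50n\sigma^2}{\lambda_i^2+m\sigma^2}. \tag{4}$$

In particular, (2) is a guarantee.

The other singular values do not occur in (4). They may be huge, equal to $\lambda_i$, below the noise level, or zero. In this regime a badly learned basis image cannot spoil a well learned one.

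The idea of the proof is as follows. Perturbing $\mathbf B$ entry by entry produces denominators that are gaps between its singular values. We perturb $\mathbf B$ only by rotations, which leave the singular values unchanged. Gaussian integration by parts along these rotations gives an exact identity for $\ell_i$ (Theorem 1 in A.2). Its remainder is already of second order, so crude norm bounds suffice to estimate it. Rotations have been used in a related way to prove lower bounds for subspace estimation (Wahl 2021).

**Result 2** (*The critical surplus of pixels over images*):

(a) If $m\le n$, then (2) is not a guarantee, whatever the rank.

(b) There is an absolute constant $C$ such that (2) is a guarantee whenever $m-n\ge Cm^{5/6}r^{1/6}$.

(c) Fix $r\ge1$ and $\delta>0$. For all sufficiently large $n$, formula (2) is a guarantee if $m-n\ge n^{2/3+\delta}$, and is not a guarantee if $m-n\le n^{2/3-\delta}$.

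Part (c) reflects a competition between two corrections. Take $\sigma=1$ and $\lambda_i^2\approx m(1+\varepsilon)$. According to (3), the surplus lowers $\ell_i$ by about $(m-n)/(2m)$. For real noise there is also a finite-size correction, which raises $\ell_i$ by about $1/(m\varepsilon^2)$. This correction grows as $\varepsilon$ falls towards $m^{-1/3}$, the width of the detection transition (Baik *et al.* 2005). There the two corrections balance when $m-n$ is about $m^{2/3}$.

To state the last result, let the test images have second-moment matrix $\mathbf F=\sum_i f_i^2\mathbf b_i\mathbf b_i^T\ne\mathbf 0$, where $f_i\ge0$ and the $\mathbf b_i$ are an orthonormal basis of $S$. The expected error due to learning is $L(\mathbf A)=E\operatorname{tr}(\mathbf{FQ})$. For $T>0$, let $L^*$ be its infimum over all $\mathbf A$ with columns in $S$ and $\|\mathbf A\|_F^2\le T$.

**Result 3** (*The optimal learning set*): Suppose $m\ge50n$, and consider learning sets with $\mathbf u_i=\mathbf b_i$ and $\sum_i\lambda_i^2=T$.

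(a) The water-filling set

$$\lambda_i^2=(cf_i-m\sigma^2)_+, \tag{5}$$

with $c$ determined by $T$, has $L\le(1+8\sqrt{n/m})L^*$.

(b) The first-order design $\lambda_i^2\propto f_i$ always has $L\le7r^{1/3}L^*$. For every $r\ge2$ there are $\mathbf F$ and $T$ for which it has $L\ge\frac19(r-1)^{1/3}L^*$.

## 3. The design of the learning set

When $m\gg n$, Result 1 says that $\ell_i$ is close to $(m-r)\sigma^2/(\lambda_i^2+m\sigma^2)$ at every noise level. The noise thus acts as if each direction had been given an energy $m\sigma^2$ in advance, and rule (5) subtracts this amount from the first-order allocation.

If the budget $T$ is large, rule (5) approaches the design of Chen and Suter. If the test images are isotropic, it gives equal singular values at every noise level, as they recommended. The two designs differ when the budget is limited and the test energy is uneven. Rule (5) then leaves the rarely used directions out of the learning set altogether. The first-order design spreads energy over many directions that it cannot learn, which causes the loss in Result 3(b).

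## 4. A re-examination of some existing results

Whenever (2) is a guarantee, summing over the directions gives

$$E\|\sin\Theta\|_F^2\le(m-r)\sigma^2\sum_i\lambda_i^{-2},\qquad E\|\mathbf{QA}\|_F^2\le r(m-r)\sigma^2,$$

where $\Theta$ contains the principal angles between $S$ and the learned subspace.

For these sizes, the first inequality strengthens the Frobenius bound of (Cai and Zhang 2018) for Gaussian noise. Its constant is one, which cannot be improved as $\sigma\to0$, and each singular value enters separately. It also needs no lower bound on the signal, unlike the expansion of (Xia 2021).

The second inequality makes formula (7) of (Chen and Suter 2005), for the average error over the learning samples, an upper bound at every noise level. They also discuss subsampled face images of about 1000 pixels. At that size Result 1 applies to as many as 20 learning images.

## 5. Conclusion

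The first-order learning capacity formula is a guarantee when there are sufficiently more pixels than learning images. For fixed rank, the required surplus is $n^{2/3+o(1)}$. By Result 2(a,b), the critical value of $m/n$ is asymptotically $1$ whenever $r=o(n)$.

Two things remain undetermined. For ranks proportional to $n$, our results only place the critical ratio between $1$ and $50$. For fixed rank, we have not removed the factor $n^{o(1)}$.

## Appendix A.1: Preliminary knowledge

### A.1.1 Notation

By scaling and rotation we take $\sigma=1$, and take $\mathbf A$ to be zero except for the diagonal entries $\lambda_1,\dots,\lambda_r$. These are not ordered, so it suffices to treat $i=1$. Changing the signs of row $k$ and column $k$, for $k\le r$, preserves the law of $\mathbf B$. Hence the leading $r\times r$ block of $E\mathbf Q$ is diagonal. Together with $\operatorname{tr}\mathbf Q=m-r$, this gives (1).

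Write
$$\lambda=\lambda_1,\quad a=\lambda^2,\quad \ell=\ell_1,\quad p=n-r,\quad q=m-r .$$
Let $\mathbf e\in R^m$ and $\mathbf v\in R^n$ be the first coordinate vectors, and put $\mathbf g=\mathbf{Nv}$ and $\mathbf h=\mathbf N^T\mathbf e$. The eigenvalues of $\mathbf W=\mathbf{BB}^T$ are $x_1\ge\dots\ge x_m$, and $x_r>x_{r+1}$ almost surely. Let $\mathbf P$ project onto the complement of the first $r$ right singular vectors of $\mathbf B$. The discarded part of $\mathbf B$ is $\mathbf R=\mathbf{QB}=\mathbf{BP}$.

Submatrices are written as in Matlab. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ is the Frobenius inner product, and $[\xi]_k=(E\|\xi\|^k)^{1/k}$.

### A.1.2 Standard facts

**Perturbation.** By Weyl's inequality (Stewart and Sun 1990), $x_{r+j}$ is at most the $j$-th eigenvalue of $\mathbf N_{:,r+1:n}\mathbf N_{:,r+1:n}^T$. Also $\mathbf{QA}=\mathbf R-\mathbf{QN}$ and $\mathbf{AP}=\mathbf R-\mathbf{NP}$. Therefore

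$$\|\mathbf R\|\le\|\mathbf N\|,\quad \|\mathbf{QA}\|,\|\mathbf{AP}\|\le2\|\mathbf N\|,\quad \lambda\|\mathbf{Qe}\|\le2\|\mathbf N\|,\quad \lambda\|\mathbf{Rv}\|\le2\|\mathbf N\|^2. \tag{6}$$

The last two bounds use $\lambda\mathbf{Qe}=\mathbf{QAv}$ and $\lambda\mathbf{Rv}=\mathbf{RPA}^T\mathbf e$. Bounds of this kind appear in (Luo *et al.* 2021).

**Gaussian moments.** A standard Gaussian $j\times k$ matrix has expected norm at most $\sqrt j+\sqrt k$ (Davidson and Szarek 2001). A 1-Lipschitz function $\xi$ of a standard Gaussian vector satisfies

$$[\xi]_k^2\le(E\xi)^2+k-1\qquad(k\ge2), \tag{7}$$

by the Poincaré inequality and (Aida and Stroock 1994). A standard Gaussian vector $\xi\in R^j$ has $[\xi]_4^2\le j+1$.

**The Marchenko–Pastur law.** In this paragraph $p\le q$ are arbitrary and $\mathbf Z$ is a standard Gaussian $q\times p$ matrix. Put $E_\pm=(\sqrt q\pm\sqrt p)^2$. For $z\notin[E_-,E_+]$, let $w=w(z)$ be the root of larger modulus of

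$$z=(w+p)(w+q)/w. \tag{8}$$

Define
$$\gamma_R=\operatorname{tr}(z-\mathbf Z^T\mathbf Z)^{-1},\qquad \gamma_L=\operatorname{tr}(z-\mathbf{ZZ}^T)^{-1}=\gamma_R+(q-p)/z .$$
If the eigenvalues are replaced by the Marchenko–Pastur law, these become
$$\bar\gamma_R=p/(w+p),\qquad \bar\gamma_L=q/(w+q).$$

We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if for all $\eta,D>0$ we have $|\xi|\le q^\eta\zeta$ with probability at least $1-q^{-D}$ for large $q$. We use two published estimates.

(MP1) If $p\ge q/100$, the expected empirical distribution function of $\mathbf Z^T\mathbf Z$ is uniformly within $Cq^{-1/2}$ of the Marchenko–Pastur one (Götze and Tikhomirov 2010, Theorem 1.1).

(MP2) If $q\le3p$, then $(\|\mathbf Z\|^2-E_+)_+\prec q^{1/3}$. Moreover, $\gamma_R-\bar\gamma_R\prec1/|\operatorname{Im}z|$, simultaneously for all $z$ with $p\le\operatorname{Re}z\le10p$ and $p^{1/4}\le|\operatorname{Im}z|\le p$. These are the edge bound and the averaged local law (Bloemendal *et al.* 2014).

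## Appendix A.2: Integration by parts along rotations

Throughout, put $\mathbf y=\lambda\mathbf{Bv}-\mathbf{Ah}$.

**Lemma 1**: *Let $\phi$ be a bounded measurable function and $\mathbf\Phi=\mathbf Q\phi(\mathbf W)$. Then*

$$(a+m)\,E\,\mathbf e^T\mathbf\Phi\mathbf e=E[\operatorname{tr}\mathbf\Phi+\mathbf y^T\mathbf\Phi\mathbf e], \tag{9}$$

$$(a+m-1)\,E\,\mathbf e^T\mathbf{\Phi Bv}=E\,\mathbf y^T\mathbf{\Phi Bv}, \tag{10}$$

$$(a+m+1)\,E\,\mathbf e^T\mathbf{\Phi Ah}=E[\mathbf y^T\mathbf{\Phi Ah}-a\,\mathbf e^T\mathbf{\Phi e}+\lambda h_1\operatorname{tr}\mathbf\Phi+\operatorname{tr}(\mathbf{\Phi AB}^T)], \tag{11}$$

$$(a+n-1)\,E\,\mathbf e^T\mathbf{\Phi Bv}=E[\lambda\,\mathbf e^T\mathbf{\Phi We}-\mathbf e^T\mathbf{\Phi BA}^T\mathbf g]. \tag{12}$$

**Proof**: For antisymmetric $\mathbf\Omega$, the matrix $\exp(t\mathbf\Omega)\mathbf B$ is Gaussian with mean $\exp(t\mathbf\Omega)\mathbf A$. Hence

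$$E\,F(\exp(t\mathbf\Omega)\mathbf B)=E\big[F(\mathbf B)\exp\langle\mathbf B,\exp(t\mathbf\Omega)\mathbf A-\mathbf A\rangle\big].$$

Differentiating at $t=0$ gives $E[\langle\mathbf B,\mathbf{\Omega A}\rangle F]=E\,\partial F$, where $\partial$ is the derivative along the rotation. Every $F$ used below is smooth along rotations and has polynomially bounded derivatives, because $\mathbf\Phi$ is bounded and is merely conjugated by a rotation.

Let $\mathbf e_l$ be the coordinate vectors of $R^m$, and take $\mathbf\Omega_l=\mathbf e_l\mathbf e^T-\mathbf e\mathbf e_l^T$. Since $\mathbf B^T\mathbf e=\lambda\mathbf v+\mathbf h$,

$$\langle\mathbf B,\mathbf\Omega_l\mathbf A\rangle=\mathbf e_l^T(\mathbf{BA}^T-\mathbf{AB}^T)\mathbf e=\mathbf e_l^T(\mathbf y-a\mathbf e).$$

So, for the vector fields $\mathbf x(\mathbf B)$ below,

$$E(\mathbf y-a\mathbf e)^T\mathbf x=E\sum_l\mathbf e_l^T\partial_l\mathbf x. \tag{13}$$

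The derivatives are

$$\partial_l\mathbf\Phi=\mathbf\Omega_l\mathbf\Phi-\mathbf\Phi\mathbf\Omega_l,\qquad\partial_l(\mathbf{\Phi B})=\mathbf\Omega_l\mathbf{\Phi B},\qquad\partial_l\mathbf h=-\mathbf B^T(\mathbf I-\mathbf{ee}^T)\mathbf e_l .$$

Direct summation gives

$$\sum_l\mathbf e_l^T\mathbf\Omega_l=(m-1)\mathbf e^T,\qquad\sum_l\mathbf e_l^T\partial_l\mathbf\Phi=m\,\mathbf e^T\mathbf\Phi-(\operatorname{tr}\mathbf\Phi)\mathbf e^T .$$

Taking $\mathbf x=\mathbf{\Phi e}$ and $\mathbf x=\mathbf{\Phi Bv}$ in (13) gives (9) and (10). For $\mathbf x=\mathbf{\Phi Ah}$, the sum on the right of (13) is

$$m\,\mathbf e^T\mathbf{\Phi Ah}-\lambda h_1\operatorname{tr}\mathbf\Phi-\operatorname{tr}(\mathbf{\Phi AB}^T)+\mathbf e^T\mathbf{\Phi AB}^T\mathbf e .$$

Substituting $\mathbf{AB}^T\mathbf e=a\mathbf e+\mathbf{Ah}$ gives (11). Finally, (12) is (10) for the transposed problem, because $\mathbf P\phi(\mathbf B^T\mathbf B)\mathbf B^T=\mathbf B^T\mathbf\Phi$. □

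**Theorem 1**: *Put $\Delta=(a+m)\ell-q$ and $\tilde{\mathbf A}=(\mathbf I-2\mathbf{ee}^T)\mathbf A$. For all sizes and all $\mathbf A$,*

$$(a+m+1)\Delta=E\|\mathbf{Qy}\|^2+a\ell-E\langle\mathbf R,\tilde{\mathbf A}\rangle. \tag{14}$$

**Proof**: Take $\phi=1$, so that $\operatorname{tr}\mathbf\Phi=q$ and $E[h_1\operatorname{tr}\mathbf\Phi]=0$. By (9),
$$\Delta=\lambda E\,\mathbf e^T\mathbf{Rv}-E\,\mathbf e^T\mathbf{QAh}.$$
Subtract (11) from $\lambda$ times (10), and add $2\lambda E\,\mathbf e^T\mathbf{Rv}$ to both sides. Since $\operatorname{tr}(\mathbf{QAB}^T)-2\lambda\mathbf e^T\mathbf{Rv}=\langle\mathbf R,\tilde{\mathbf A}\rangle$, we obtain (14). □

## Appendix A.3: Tall and wide learning matrices

### A.3.1 Proof of Result 1

Let $m\ge50n$, so that $q\ge0.98m$. We show that

$$E\|\mathbf{Qy}\|^2\le45\,mn(1+m/a),\qquad E|\langle\mathbf R,\tilde{\mathbf A}\rangle|\le0.875\,mn. \tag{15}$$

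The first bound is needed only for $a>0$.

If $r=n$, then $\mathbf R=\mathbf 0$ and $\mathbf{Qy}=\mathbf{QNh}$. By (7), $E\|\mathbf{Qy}\|^2\le[\mathbf N]_4^2[\mathbf h]_4^2\le3mn$, so (15) holds.

Now let $r<n$, so that $n\ge2$. Put $\nu=\|\mathbf N_{:,2:n}\|$. Then $\|\mathbf R\|\le\nu$, and $\nu$ is independent of $\mathbf g$. Since $\mathbf A$ is supported on its first $r$ rows and columns,

$$\|\mathbf{QA}\|\le\nu+\|\mathbf N_{:,1:r}\|,\qquad\|\mathbf{AP}\|\le\nu+\|\mathbf N_{1:r,:}\|.$$

By (7), both $[\nu]_8^2$ and $[\mathbf N_{:,1:r}]_8^2$ are at most
$$(\sqrt m+\sqrt{n-1})^2+7\le(\sqrt m+\sqrt n)^2 .$$
Similarly, $[\mathbf N_{1:r,:}]_8^2\le4n+5\le0.13m$. Hence

$$[\nu]_8\le1.15\sqrt m,\qquad[\mathbf{QA}]_8\le2.3\sqrt m,\qquad[\mathbf{AP}]_8\le1.52\sqrt m. \tag{16}$$

We have $\langle\mathbf R,\tilde{\mathbf A}\rangle=\langle\mathbf R,\tilde{\mathbf A}\mathbf P\rangle$. The two matrices on the right have ranks at most $n-r$ and $r$, so this is at most $(n/2)\nu\|\mathbf{AP}\|$ in absolute value. This proves the second bound in (15).

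For the first bound, write $\mathbf{Qy}=\lambda\mathbf{Rv}-\mathbf{QAh}$. By Hölder's inequality,
$$[\mathbf{QAh}]_2\le[\mathbf{QA}]_4[\mathbf h_{1:r}]_4\le2.3\sqrt{mn}.$$
Next, apply $\mathbf P$ to $\mathbf B^T\mathbf{Bv}=a\mathbf v+\lambda\mathbf h+\mathbf A^T\mathbf g+\mathbf N^T\mathbf g$. This gives

$$(a+\nu^2-\mathbf R^T\mathbf R)\mathbf{Pv}=\mathbf P(\nu^2\mathbf v-\mathbf N^T\mathbf g-\lambda\mathbf h-\mathbf A^T\mathbf g).$$

The matrix on the left is at least $a\mathbf I$, and $\|\mathbf{Rv}\|\le\nu\|\mathbf{Pv}\|$. Thus

$$\lambda\|\mathbf{Rv}\|\le\nu\|\mathbf h\|+\lambda^{-1}\big(\nu\|\mathbf{AP}\|\,\|\mathbf g_{1:r}\|+\nu\|\mathbf N^T\mathbf g-\nu^2\mathbf v\|\big).$$

By (16) and Hölder's inequality, the first two products have $L^2$ norms at most $1.41\sqrt{mn}$ and $1.75\,m\sqrt n$.

For the third product, averaging over $\mathbf g$ gives

$$E_{\mathbf g}\|\mathbf N^T\mathbf g-\nu^2\mathbf v\|^2\le(\nu^2-m)^2+2m+(n-1)\nu^2 .$$

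Since $\sqrt m-1\le E\nu\le\sqrt m+\sqrt{n-1}$, inequality (7) gives $[\nu-\sqrt m]_4^2\le n+2$. The mean square of the third product is therefore at most

$$m^2\big(1.15^2\cdot2.15^2(n+2)+2\cdot1.15^2+1.15^4(n-1)\big)\le3.8^2m^2n .$$

Altogether, $[\mathbf{Qy}]_2\le\sqrt{mn}\,(3.71+5.55\sqrt{m/a})$. Since $3.71^2+5.55^2<45$, the Cauchy–Schwarz inequality completes the proof of (15).

Now use $a\ell\le\Delta+q$ and $q\le mn$ in (14):

$$(a+m)\Delta\le47\,mn(1+m/a)\le50\,nq(a+m)/a .$$

Thus $\Delta\le50nq/a$, which is the upper bound in (4). Dropping the two nonnegative terms on the right of (14) gives

$$\Delta\ge-\frac{0.875\,mn}{a+m+1}\ge-\frac{qn}{a+m+n},$$

which is the lower bound. □

### A.3.2 Proof of Result 2(a)

Fix the sizes, give every $\lambda_k$ the value $\lambda$, and let $\lambda\to\infty$. By (6), the first $r$ columns of $\mathbf Q$ and of $\mathbf P$ tend to zero. Hence

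$$\mathbf Q\to\mathbf Q_0=\operatorname{diag}(\mathbf 0,\mathbf I_q),\qquad\mathbf P\to\mathbf P_0=\operatorname{diag}(\mathbf 0,\mathbf I_p).$$

Again by (6), $\mathbf{QAP}\to\mathbf 0$ and $\mathbf Q\tilde{\mathbf A}\mathbf P\to\mathbf 0$. It follows that

$$\mathbf R\to\mathbf Q_0\mathbf{NP}_0,\qquad\mathbf{QA}\to-\mathbf Q_0\mathbf N(\mathbf I-\mathbf P_0),\qquad\langle\mathbf R,\tilde{\mathbf A}\rangle\to0 .$$

Since $\lambda\mathbf{Rv}=\mathbf{RR}^T\mathbf e-\mathbf{Rh}$, we also have $\mathbf{Qy}\to\mathbf Q_0\mathbf N(\mathbf I-2\mathbf P_0)\mathbf h$.

The bounds (6) justify dominated convergence, and $\mathbf h$ is independent of $\mathbf Q_0\mathbf N$. Therefore $E\|\mathbf{Qy}\|^2\to qn$ and $a\ell=E\|\mathbf{QAv}\|^2\to q$. Identity (14) yields $a\Delta\to q(n+1)$, and so

$$a(a\ell-q)=a\Delta-ma\ell\longrightarrow q(n+1-m).$$

The limit is positive when $m\le n$. □

## Appendix A.4: Growing rank

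**Lemma 2**: *Let $n'=n-1$ satisfy $m/100\le n'\le m$. Suppose $a\ge m/2$ and $\tau:=1-\sqrt{mn'}/a\ge m^{-1/2}$. Then, with an absolute constant $C_0$,*

$$a\ell\le q-\frac{m(m-n-r+1)}{a+m}+C_0\frac{m^{3/2}r^{1/2}}{a\tau^2}. \tag{17}$$

**Proof**: Put
$$b=a+n',\qquad z_0=(a+m)b/a,\qquad x_*=(\sqrt m+\sqrt{n'})^2,$$
so that $z_0-x_*=a\tau^2$. Take $\phi(x)=1/(z_0-\min(x,x_*))$. This function is nondecreasing, and $\|\mathbf\Phi\|\le1/(a\tau^2)$.

Eliminating $E\,\mathbf e^T\mathbf{\Phi Bv}$ between (9) and (12) gives

$$aE\,\mathbf e^T\mathbf\Phi(z_0-\mathbf W)\mathbf e=bE\operatorname{tr}\mathbf\Phi-bE\,\mathbf e^T\mathbf{\Phi Ah}-\lambda E\,\mathbf e^T\mathbf{\Phi BA}^T\mathbf g. \tag{18}$$

Write $\mathcal E=m^{3/2}r^{1/2}/(a\tau^2)$. We estimate the four terms in turn.

*The left side.* Since $\phi(x)(z_0-x)=1-(x-x_*)_+/(a\tau^2)$, the left side is at least

$$a\ell-\frac{E\big[4\|\mathbf N\|^2(\|\mathbf N_{:,2:n}\|^2-x_*)_+\big]}{a\tau^2}=a\ell-O(\mathcal E).$$

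Here we used (6) and Gaussian concentration of the norm.

*The trace.* Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\mathbf N_{:,2:n}\mathbf N_{:,2:n}^T$. Then $x_{r+j}\le\mu_j$ and $\phi\ge1/z_0$, so

$$\operatorname{tr}\mathbf\Phi\le\sum_{j=1}^m\phi(\mu_j)-r/z_0 .$$

The total variation of $\phi$ on $[0,\infty)$ is at most $4m/(a^2\tau^2)$. For the dimensions $(n',m)$, the point $z_0$ corresponds to $w=a$ in (8). By (MP1), the expected sum is $m/(a+m)+O(m^{3/2}/(a^2\tau^2))$. As $b\le3a$,

$$bE\operatorname{tr}\mathbf\Phi\le\frac{mb-ra}{a+m}+O(\mathcal E)=q-\frac{m(m-n-r+1)}{a+m}+O(\mathcal E).$$

*The last term.* We have $\mathbf\Phi=\mathbf{Q\Phi Q}$ and $\mathbf{QBA}^T=\mathbf{RPA}^T$. By (6),
$$\lambda|\mathbf e^T\mathbf{\Phi BA}^T\mathbf g|\le4\|\mathbf\Phi\|\,\|\mathbf N\|^3\|\mathbf g_{1:r}\|,$$
whose mean is $O(\mathcal E)$.

*The middle term.* Since $b\le a+m+1$, it suffices to bound the right side of (11). By (6),

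$$|\mathbf y^T\mathbf{\Phi Ah}|\le4\|\mathbf\Phi\|\,\|\mathbf N\|^2\big(\|\mathbf N\|+\|\mathbf h_{1:r}\|\big)\|\mathbf h_{1:r}\|,$$

$$a\,\mathbf e^T\mathbf{\Phi e}\le4\|\mathbf\Phi\|\,\|\mathbf N\|^2,\qquad|\operatorname{tr}(\mathbf{\Phi AB}^T)|\le2r\|\mathbf\Phi\|\,\|\mathbf N\|^2 .$$

All three have mean $O(\mathcal E)$.

It remains to treat $\lambda E[h_1\operatorname{tr}\mathbf\Phi]$. The function $t\mapsto\phi(t^2)$ has Lipschitz constant at most $2\sqrt{x_*}/(a\tau^2)^2$. By Mirsky's inequality for the nuclear norm (Stewart and Sun 1990), $\operatorname{tr}\mathbf\Phi$ has the same Lipschitz bound as a function of the single entry $h_1$. Hence
$$\lambda|E[h_1\operatorname{tr}\mathbf\Phi]|=O(1/(a\tau^4))=O(\mathcal E).$$
Substituting these estimates in (18) proves (17). □

**Proof of Result 2(b)**: By Result 1 we may assume $m<50n$. Since $\ell\le1$, we may also assume $a>q$.

Put $\alpha=(m-n)/m$, so that $1>\alpha\ge C(r/m)^{1/6}$. If $C$ is large, then $m$ is large, $n'\ge m/100$ and $r\le\alpha m/4$. It follows that $a>m(1-\alpha/4)$ and $\sqrt{mn'}\le m(1-\alpha/2)$. Hence $\tau\ge\alpha/4\ge m^{-1/2}$, and Lemma 2 gives

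$$a\ell\le q-\frac{\alpha m^2}{4a}+16C_0\frac{m^{3/2}r^{1/2}}{a\alpha^2}.$$

The right side is at most $q$ once $C^3\ge64C_0$. □

## Appendix A.5: The exponent 2/3

Here $r$ is fixed and $n<m<2n$. Constants may depend on $r$, and $\asymp$ denotes equality up to such constants. We reduce to a small matrix by a Schur complement, as is usual for outlying eigenvalues (Benaych-Georges and Nadakuditi 2012; Bloemendal *et al.* 2016). The new point is the expected second-order term.

### A.5.1 An expansion near the detection threshold

Put $w_c=\sqrt{pq}$ and $a=(1+\varepsilon)w_c$. Assume $m^{-1/3+\delta'}\le\varepsilon\le1$ for a fixed $\delta'>0$. Define

$$z_0=\frac{(a+p)(a+q)}a,\qquad\kappa=z_0-E_+=\frac{(a-w_c)^2}{a}\asymp m\varepsilon^2,\qquad\varrho=(m\varepsilon^3)^{-1/2}\le m^{-3\delta'/2}.$$

**The function $w$.** On the disc $|z-z_0|\le\kappa/2$, put $d=\sqrt{(z-E_+)(z-E_-)}$. Then

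$$w=\tfrac12(z-p-q+d),\qquad d=w-pq/w,\qquad w'=w/d .$$

Both $d$ and $w$ have arguments in $[-\pi/6,\pi/6]$, with $|d|\asymp m\varepsilon$ and $|w|\asymp m$. Thus $\operatorname{Re}w'\asymp|w'|\asymp1/\varepsilon$. In particular $w$ is injective on the disc, $w(z_0)=a$, and

$$|w-a|\asymp|z-z_0|/\varepsilon,\qquad|\operatorname{Im}w|\asymp|\operatorname{Im}z|/\varepsilon. \tag{19}$$

**A rational filter.** We use a filter familiar from contour-integral eigensolvers (Polizzi 2009). Let $k=\lceil\log^2m\rceil$, let $\rho$ be $\kappa/4$ or $\kappa/16$, and set

$$z_l=z_0+\rho\exp\frac{\mathrm i\pi(2l-1)}{2k},\qquad\mathcal S[G]=\frac1{2k}\sum_{l=1}^{2k}(z_l-z_0)G(z_l).$$

Then $|\operatorname{Im}z_l|\ge\rho/k$, and

$$\mathcal S\Big[\frac1{z-x}\Big]=f_\rho(x):=\frac1{1+((x-z_0)/\rho)^{2k}}.$$

Suppose $G$ is analytic on the disc except for a pole of order at most three at $z_0$. Its Laurent series shows that

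$$\mathcal S[G]=\operatorname{Res}_{z_0}G+O\big(4^{-k}\rho\max_{|z-z_0|=2\rho}|G|\big). \tag{20}$$

The factor $4^{-k}$ is smaller than every power of $1/m$, while powers of $k$ are absorbed by $\prec$.

**The Schur complement.** Partition $\mathbf N$ after its first $r$ rows and columns:

$$\mathbf N=\begin{bmatrix}\mathbf X_0&\mathbf Y_1\\ \mathbf Y_2&\mathbf Z\end{bmatrix},\qquad\mathbf G_R=(z-\mathbf Z^T\mathbf Z)^{-1},\qquad\mathbf G_L=(z-\mathbf{ZZ}^T)^{-1}.$$

Let $s=\sqrt z$ and $\mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Put $\omega_R=s(1-\bar\gamma_R)$ and $\omega_L=s(1-\bar\gamma_L)$, so that $\omega_R\omega_L=w$. Put $\theta=\gamma_R-\bar\gamma_R=\gamma_L-\bar\gamma_L$.

Take the Schur complement of $\begin{bmatrix}s\mathbf I&-\mathbf B\\-\mathbf B^T&s\mathbf I\end{bmatrix}$ on the $2r$ signal coordinates. It shows that the leading $r\times r$ block of $s(z-\mathbf W)^{-1}$ equals the leading $r\times r$ block of $(\mathbf\Gamma^{-1}-s\theta\mathbf I-\mathbf\Xi)^{-1}$, where

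$$\mathbf\Gamma^{-1}=\begin{bmatrix}\omega_R\mathbf I&-\mathbf\Lambda\\-\mathbf\Lambda&\omega_L\mathbf I\end{bmatrix},\qquad
\mathbf\Xi=\begin{bmatrix}s(\mathbf Y_1\mathbf G_R\mathbf Y_1^T-\gamma_R\mathbf I)&\mathbf X\\ \mathbf X^T&s(\mathbf Y_2^T\mathbf G_L\mathbf Y_2-\gamma_L\mathbf I)\end{bmatrix},$$

and $\mathbf X=\mathbf X_0+\mathbf Y_1\mathbf G_R\mathbf Z^T\mathbf Y_2$. We estimate these matrices at the nodes $z_l$.

The matrix $\mathbf\Gamma$ splits into the $2\times2$ blocks
$$\frac1{w-\lambda_j^2}\begin{bmatrix}\omega_L&\lambda_j\\ \lambda_j&\omega_R\end{bmatrix}.$$
Use $|w-\lambda_j^2|\ge|\operatorname{Im}w|$ and (19) when $\lambda_j^2\le2|w|$, and use $|w-\lambda_j^2|\ge\lambda_j^2/2$ otherwise. This gives $\|\mathbf\Gamma\|\prec1/(\varepsilon\sqrt m)$, uniformly in all the other singular values.

By (MP2), $\theta\prec1/\kappa$. Since $|\bar\gamma_R'|\asymp1/(m\varepsilon)$ on the disc,
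$$\|\mathbf G_R\|_F^2=|\operatorname{Im}\gamma_R/\operatorname{Im}z|\prec1/(m\varepsilon).$$
The same bound holds for $\|\mathbf G_L\|_F^2$.

Given $\mathbf Z$, the entries of $\mathbf\Xi$ are centred Gaussian polynomials of degree at most two, with variances $O_\prec(1/\varepsilon)$. Gaussian hypercontractivity gives $\|\mathbf\Xi\|\prec\varepsilon^{-1/2}$.

Thus $\|\mathbf\Gamma\|\,\|\mathbf\Xi\|\prec\varrho$ and $\|\mathbf\Gamma\|\,|s\theta|\prec\varrho^2$. The Neumann series yields

$$(z-\mathbf W)^{-1}_{1:r,1:r}=\frac1s\big(\mathbf\Gamma+\mathbf{\Gamma\Xi\Gamma}+s\theta\mathbf\Gamma^2+\mathbf{\Gamma\Xi\Gamma\Xi\Gamma}\big)_{1:r,1:r}+O_\prec\Big(\frac{\varrho^3}{m\varepsilon}\Big). \tag{21}$$

The $(1,1)$ entry of $\mathbf\Gamma/s$ is $w/((w+q)(w-a))$. Its residue at $z_0$ is

$$c_0=\frac{a^2-pq}{a(a+q)}\asymp\varepsilon,\qquad\text{and}\qquad1-c_0=\frac qa-\frac{q(m-n)}{a(a+q)}. \tag{22}$$

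Applying $\mathcal S$ to (21) and keeping only the first term, we get

$$\mathbf e^Tf_\rho(\mathbf W)\mathbf e=c_0+O_\prec(\varrho\varepsilon). \tag{23}$$

If all the $\lambda_j$ equal $\lambda$, the same argument gives $f_\rho(\mathbf W)_{1:r,1:r}=c_0\mathbf I+O_\prec(\varrho\varepsilon)$.

Finally, apply (MP2) to $\mathbf N_{:,r+1:n}$, and note that $\kappa\gtrsim m^{1/3+2\delta'}$. With probability at least $1-m^{-D}$, for any fixed $D$,

$$x_{r+1}\le z_0-3\kappa/4. \tag{24}$$

### A.5.2 A surplus of $n^{2/3+\delta}$ suffices

If $m\ge2n$, Result 2(b) applies for large $n$. So let $m<2n$, and as before let $a>q$.

If $a\ge2w_c$, then $\tau\ge1/3$ in Lemma 2. Its error term is $O(m^{3/2}/a)$, while its negative term has size at least a constant times $m(m-n)/a$. Hence $a\ell\le q$.

Otherwise $1\ge\varepsilon\ge\sqrt{q/p}-1\gtrsim m^{-1/3+\delta}$, and A.5.1 applies. Take $\rho=\kappa/4$. On the event (24),
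$$f_\rho(\mathbf W)\preceq\mathbf I-\mathbf Q+9^{-k}\mathbf I .$$
Also $\varrho\varepsilon=(m\varepsilon)^{-1/2}\le m^{-1/3}$. By (23),

$$\ell\le1-c_0+m^{-1/3+\delta/2}$$

for large $m$. By (22), $q/a-(1-c_0)\gtrsim m^{-1/3+\delta}$. Hence $\ell\le q/a$. □

### A.5.3 A surplus of $n^{2/3-\delta}$ does not suffice

By Result 2(a) we may assume $m>n$. We may also assume $\delta<1/3$. Take all the $\lambda_j$ equal, with $\varepsilon=m^{-1/3+\delta/4}$.

Since $(m-n)/m=o(\varepsilon)$, each of $p,q,a,w,\omega_L^2,\omega_R^2$ and $z/4$ is $m(1+O(\varepsilon))$ on the disc. All the random variables in (21) are bounded by polynomials in $m$ and $\|\mathbf N\|$. Their $\prec$ bounds therefore hold in expectation, up to factors $m^{o(1)}$. Below, each $o(1)$ is uniform over the nodes.

Put $T_R=\operatorname{tr}\mathbf G_R^2=-\gamma_R'$ and $T_L=\operatorname{tr}\mathbf G_L^2=T_R+(q-p)/z^2$. By (MP2) and Cauchy's estimate,
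$$T_R=\frac{pw'}{(w+p)^2}+O_\prec(\kappa^{-2}).$$
Hence each of

$$zT_R,\qquad zT_L,\qquad\beta:=1+zT_R-\gamma_R$$

equals $w'(1+O_\prec(\varepsilon+\varrho^2))$.

We now take the expectation of the $(1,1)$ entry of (21). The term linear in $\mathbf\Xi$ has mean zero. Two terms remain.

**The term containing $\theta$.** Entrywise Gaussian integration by parts in $E\operatorname{tr}(\mathbf Z^T\mathbf{ZG}_R)$ gives

$$E\big[z\gamma_R^2+(q-p-z)\gamma_R+p\big]=-E[zT_R-\gamma_R].$$

The right side is the source of the known bias of spectral statistics for real data (Bai and Silverstein 2004). The quadratic on the left vanishes at $\bar\gamma_R$, and its derivative there is $-d$. Therefore

$$d\,E\theta=E[zT_R-\gamma_R]+zE\theta^2=w'(1+o(1)),$$

where we used $z\theta^2\prec m/\kappa^2\asymp\varrho^2/\varepsilon$. Moreover $d=2(w-w_c)(1+O(\varepsilon))$. The contribution of this term is thus

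$$\frac{\omega_L^2+a}{(w-a)^2}\,E\theta=\frac{m\,w'}{(w-w_c)(w-a)^2}\,(1+o(1)). \tag{25}$$

**The term quadratic in $\mathbf\Xi$.** Given $\mathbf Z$, the two diagonal blocks of $\mathbf\Xi$ and the block $\mathbf X$ are uncorrelated. The diagonal blocks have expected squares $(r+1)zT_R\mathbf I$ and $(r+1)zT_L\mathbf I$. Each entry of $\mathbf X$ has expected square $\beta$, and products of distinct entries have mean zero. The conditional mean of $(\mathbf{\Gamma\Xi\Gamma\Xi\Gamma})_{1,1}$ is therefore

$$\frac{\omega_L\big((r+1)zT_R\omega_L^2+ra\beta\big)+2a\omega_L\beta+\omega_R\big(r\omega_L^2\beta+(r+1)azT_L\big)}{(w-a)^3}.$$

After division by $s$, the contribution of this term is

$$\frac{(2r+2)\,m\,w'}{(w-a)^3}\,(1+o(1)). \tag{26}$$

**Summing over the nodes.** Take $\rho=\kappa/4$. At every node, (25) and (26) multiplied by $z_l-z_0$ are $O(1/(m\varepsilon^2))$. Their error factors thus contribute $o(1/(m\varepsilon^2))$ to $\mathcal S$. The remainder in (21) contributes $m^{o(1)}\varrho^3\varepsilon$, which is also $o(1/(m\varepsilon^2))$.

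For the main terms, use (20) and change variable from $z$ to $w$. The main term of (26) has residue zero. That of (25) has residue $-m/(a-w_c)^2$. Hence

$$E\,\mathbf e^Tf_{\kappa/4}(\mathbf W)\mathbf e=c_0-\frac{1+o(1)}{m\varepsilon^2}. \tag{27}$$

**Removing the filter.** By the matrix form of (23), with probability at least $1-m^{-D}$, the matrix $f_{\kappa/16}(\mathbf W)$ has at least $r$ eigenvalues above $c_0/2$. Since $f_{\kappa/16}(x)\le4^{-k}$ for $|x-z_0|\ge\kappa/8$, at least $r$ of the $x_j$ lie within $\kappa/8$ of $z_0$. By (24), they are $x_1,\dots,x_r$. Consequently
$$\mathbf I-\mathbf Q\preceq f_{\kappa/4}(\mathbf W)+4^{-k}\mathbf I .$$
Now (22) and (27) give

$$\ell\ge\frac qa-\frac{m-n}a+\frac{1-o(1)}{m\varepsilon^2}.$$

Here $(m-n)/a=O(m^{-1/3-\delta})$, whereas $1/(m\varepsilon^2)=m^{-1/3-\delta/2}$. So $\ell>q/a$ for large $n$. This completes the proof of Result 2(c). □

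## Appendix A.6: The optimal learning set

**Proof of Result 3(a)**: Put $t=\sqrt{n/m}\le50^{-1/2}$. By (4) and $\ell\le1$,

$$\frac1{1+t^2}\le\frac{(a+m)\ell}q\le\min\Big\{1+\frac{50n}a,\ 1+\frac{a+r}q\Big\}\le1+7.3t .$$

For the last step, use the first entry of the minimum if $a\ge7\sqrt{mn}$, and the second otherwise.

The restriction of $E\mathbf Q$ to $S$ is diagonal in the basis $\mathbf u_i$. So, for every admissible $\mathbf A$, the error $L(\mathbf A)$ lies between $(1+t^2)^{-1}$ and $1+7.3t$ times

$$L_0(\mathbf A)=q\operatorname{tr}\big(\mathbf F(\mathbf{AA}^T+m\mathbf I)^{-1}\big).$$

The ratio of these two factors is at most $K=1+8t$.

Put $\xi_i=\mathbf b_i^T\mathbf{AA}^T\mathbf b_i/m$. For positive definite $\mathbf M$ and a unit vector $\mathbf b$, we have $\mathbf b^T\mathbf M^{-1}\mathbf b\ge1/\mathbf b^T\mathbf{Mb}$. Hence

$$L_0(\mathbf A)\ge\frac qm\,J(\boldsymbol\xi),\qquad J(\boldsymbol\xi)=\sum_i\frac{f_i^2}{1+\xi_i},$$

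with equality when $\mathbf u_i=\mathbf b_i$. The constraints are $\xi_i\ge0$ and $\sum_i\xi_i\le T_0:=T/m$. The function $J$ is convex, and its Lagrange conditions give (5). □

**Proof of Result 3(b)**: Let $\boldsymbol\xi$ minimize $J$, with minimum $J^*$. Call an index large if $\xi_i\ge1$, and small otherwise. Let $J_1,J_2$ be the parts of $J^*$ over the large and the small indices. Let $S_1,S_2$ be the corresponding sums of the $f_i$. By the Cauchy–Schwarz inequality,

$$S_1^2\le2T_0J_1,\qquad\sum_{\text{small}}f_i^2\le2J_2,\qquad S_2^2\le2rJ_2 .$$

The first-order design gives index $i$ the amount $T_0f_i/(S_1+S_2)$. Its value of $J$ is therefore at most

$$2J_2+\min\Big\{S_1^2,\frac{S_1(S_1+S_2)}{T_0}\Big\}\le2J^*+\min\Big\{S_1^2,\frac{S_1S_2}{T_0}\Big\}.$$

Using $\min\{u,v\}\le(uv^2)^{1/3}$, the last minimum is at most
$$(8rJ_1^2J_2)^{1/3}\le1.06\,r^{1/3}J^* .$$
Since $K<2.14$, the upper bound follows.

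For the lower bound, put $j=(r-1)^{1/3}$, and take $f_1=1$, $f_2=\dots=f_r=j^{-2}$ and $T_0=j$. The first-order design has $\xi_1=j/(1+j)<1$, so its value of $J$ exceeds $1/2$. Giving the whole budget to the first direction yields $J=1/(1+j)+1/j<2/j$. The ratio of the true errors is thus at least $j/(4K)\ge j/9$. □
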